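\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eref}{\epsilon_{\mathrm{ref}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\arctanh}{arctanh}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{asum}{Assumption}
\newtheorem{rema}{Remark}

\title{A short stability proof for self-triggered output feedback control
based on hybrid Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic self-triggered control (STC) schedules transmissions by comparing a
Lyapunov function with stored past values of it. Hertneck and Allg\"ower (2023)
showed that an observer-based mechanism of this kind yields uniform global
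asymptotic stability. They assume a $\mathcal{KL}$ bound on the observer error
and finitely many hybrid Lyapunov estimates with a common Lyapunov function,
one of which decays at least at a prescribed positive rate. We give a short,
self-contained proof of their theorem under the same assumptions. The proof
follows one number, the larger of the Lyapunov function and the maximum norm of
the memory. Over each update of the mechanism and the subsequent hold interval,
this number contracts up to a term that depends only on the current observer
error. Stability then follows from a scalar first-order recursion.
\end{abstract}

\section{Introduction}
\label{sec_intro}
In networked control systems (NCS), every transmission uses a shared resource.
Event-triggered control (ETC) and self-triggered control (STC) save
transmissions by adapting their timing to the state. ETC watches a trigger
condition, whereas STC fixes the next transmission time in advance; see
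\citet{heemels2012} for an introduction.

STC mechanisms for nonlinear plants have been derived from homogeneity
\citep{anta2010} and from Lipschitz estimates \citep{tiberi2013}. The dynamic
mechanisms of \citet{ha2021a,ha2021b} combine the hybrid Lyapunov functions of
\citet{carnevale2007} and \citet{nesic2009} with a memory of past Lyapunov
values. Output feedback is treated for linear plants by, among others,
\citet{gleizer2020}, and for nonlinear plants by \citet{ha2023}, who drive a
dynamic mechanism with an observer. Theorem~1 of the latter paper establishes
uniform global asymptotic stability. Its hypotheses are a $\mathcal{KL}$ bound
on the observer error and finitely many hybrid Lyapunov estimates with a common
function $V$, the first of which decays at least at a reference rate $\eref>0$.

The difficulty is that $V$ may grow from one transmission to the next, and that
the mechanism evaluates $V$ at the estimate and not at the plant state. The
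original proof, which is the only one we know of, expands the memory in terms
of past plant states and observer errors. It verifies a convolution bound by
induction over the whole past and then splits the convolution sum to show
decay. The estimate between transmissions and the final step are taken over
from \citet{ha2021b}.

In this paper, we prove the same theorem without expanding the memory $\eta$.
Let $x_p$ be the plant state and let
\begin{equation}
\label{eq_M}
M(x_p,\eta):=\max\{V(x_p),|\eta|_\infty\}.
\end{equation}
The mechanism shifts, averages and discounts a list of numbers. Shifting and
averaging do not increase their largest modulus, and discounting reduces it.
This gives a one-step inequality $M^+\le qM+\sigma(|e_o|)$, where $q<1$,
$\sigma\in\mathcal K$ and $e_o$ is the observer error. A second simplification
is that the held estimate is constant between transmissions. A bound on $x_p$
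therefore also bounds the network-induced error, so the hybrid Lyapunov
function need not be positive definite in that error.

The tools are classical. Maximizing over a window is the Razumikhin-type device
for delay difference equations \citep[see][]{gielen2012}, and
$\max\{V,\eta\}$ with a scalar threshold $\eta$ is used for ETC by
\citet{postoyan2011}. The one-step inequality is an input-to-state stability
estimate in the style of \citet{jiang2001}, and passing from sampled to
continuous-time bounds is in the spirit of \citet{nesic1999}. Our contribution
is to show that \eqref{eq_M} satisfies such an inequality for the
observer-based mechanism, and to base a complete proof on it. No stability
result is imported.

Section~\ref{sec_setup} describes the closed loop, and
Section~\ref{sec_prelim} collects the assumptions. The mechanism, the one-step
inequality and the theorem are stated in Section~\ref{sec_main}. An example and
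a conclusion follow in Sections~\ref{sec_ex} and~\ref{sec_conc}. All proofs are
in Appendix~\ref{app}.

\subsection*{Notation and definitions}
We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum
norm; both are zero for an empty vector. The classes $\mathcal K$,
$\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning, and
$\beta\in\mathcal{KLL}$ means that $\beta(\cdot,s,\cdot)$ and
$\beta(\cdot,\cdot,s)$ belong to $\mathcal{KL}$ for every $s\ge0$. Hybrid time
domains and solutions are understood as in \citet{goebel2006}. A solution is
maximal if it cannot be extended, and $t$-complete if its domain is unbounded
in the $t$-direction.

\section{Setup}
\label{sec_setup}
We work with the model of \citet{ha2023}. Plant and observer are
\begin{equation*}
\dot x_p=f_p(x_p,\hat u),\qquad y=g_p(x_p),\qquad \dot x_o=f_o(x_o,\hat u,y),
\end{equation*}
with $x_p,x_o\in\R^{n_x}$. The input is $\hat u=g_c(\hat x_o)$, where
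$\hat x_o$ is the value of $x_o$ at the latest transmission. The maps $f_p,f_o$
are continuous, and $g_p,g_c$ are continuously differentiable. Put
$e_o:=x_o-x_p$, $e:=\hat x_o-x_p$ and $f(x_p,e):=f_p(x_p,g_c(x_p+e))$.

The STC mechanism has a memory $\eta\in\R^{m-1}$, $m\in\N$, a timer $\tau$ and
a variable $\tau_{\max}$ that holds the length of the current transmission
interval. While $\tau\le\tau_{\max}$, the state
$\xi=(x_p,x_o,e,\eta,\tau,\tau_{\max})$ flows according to
\begin{subequations}
\label{eq_sys}
\begin{gather}
\dot x_p=f(x_p,e),\qquad \dot e=-f(x_p,e),\label{eq_flow}\\
\dot x_o=f_o(x_o,g_c(x_p+e),g_p(x_p)),\qquad
\dot\eta=0,\qquad\dot\tau=1,\qquad\dot\tau_{\max}=0.
\end{gather}
When $\tau=\tau_{\max}$, it jumps to
\begin{equation}
\label{eq_jump}
\xi^+=\bigl(x_p,\;x_o,\;x_o-x_p,\;S(\eta,x_o),\;0,\;\Gamma(x_o,\eta)\bigr).
\end{equation}
\end{subequations}
The maps $S$ and $\Gamma$ are defined in
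Section~\ref{sec_main}.\footnote{The jump map displayed in \citet{ha2023} has
$e^+=0$, while the definition of $e$ and the proof given there have
$e^+=e_o$. We only use $|e^+|\le|e_o|$, so both versions are covered.}
The initial values of $x_p$, $x_o$ and $\eta$ are arbitrary, and the other
components start from
\begin{equation}
\label{eq_init}
e(0,0)=e_o(0,0),\qquad\tau(0,0)=0,\qquad
\tau_{\max}(0,0)=\Gamma(x_o(0,0),\eta(0,0)).
\end{equation}
We set $t_0=0$ and write $t_1,t_2,\dots$ for the jump times.

\begin{defi}
\label{def_ugas}
The set $\mathcal A:=\{\xi: x_p=x_o=e=0,\ \eta=0\}$ is uniformly globally
asymptotically stable (UGAS) if, for some $\beta\in\mathcal{KLL}$, every
maximal solution $\xi$ of \eqref{eq_sys}, \eqref{eq_init} is $t$-complete and
obeys
\begin{equation*}
|(x_p,e,\eta)(t,j)|\le\beta\bigl(|(x_p,e,\eta)(0,0)|,t,j\bigr)
\qquad\text{for all }(t,j)\in\dom\xi.
\end{equation*}
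\end{defi}

\section{Preliminaries}
\label{sec_prelim}
This section states the two assumptions of \citet{ha2023} and an estimate for a
single transmission interval.

\subsection{Hybrid Lyapunov functions}
The condition on plant and controller goes back to \citet{carnevale2007}.

\begin{asum}
\label{as_lyap}
There are locally Lipschitz functions $V,W:\R^{n_x}\to\R_{\ge0}$, a continuous
function $H:\R^{n_x}\times\R^{n_x}\to\R_{\ge0}$, numbers $\epsilon\in\R$ and
$\gamma,L>0$, and
$\underline\alpha_V,\overline\alpha_V,\underline\alpha_W,\overline\alpha_W
\in\mathcal K_\infty$ with
\begin{gather}
\underline\alpha_V(|x_p|)\le V(x_p)\le\overline\alpha_V(|x_p|),\qquad
\underline\alpha_W(|e|)\le W(e)\le\overline\alpha_W(|e|),\label{eq_sandwich}\\
\langle\nabla W(e),-f(x_p,e)\rangle\le LW(e)+H(x_p,e),\label{eq_W}\\
\langle\nabla V(x_p),f(x_p,e)\rangle
\le-\epsilon V(x_p)-H^2(x_p,e)+\gamma^2W^2(e).\label{eq_V}
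\end{gather}
Here \eqref{eq_sandwich} is required everywhere, \eqref{eq_W} for every $x_p$
and almost every $e$, and \eqref{eq_V} for every $e$ and almost every $x_p$.
\end{asum}

For $\gamma,\Lambda>0$ and $r=\sqrt{|\gamma^2/\Lambda^2-1|}$, the sampling
bound of \citet{nesic2009} is
\begin{equation*}
T_{\max}(\gamma,\Lambda):=
\begin{cases}
\arctan(r)/(\Lambda r),&\gamma>\Lambda,\\
1/\Lambda,&\gamma=\Lambda,\\
\arctanh(r)/(\Lambda r),&\gamma<\Lambda.
\end{cases}
\end{equation*}

\begin{prop}
\label{prop_flow}
Suppose that Assumption~\ref{as_lyap} holds, that $\Lambda>0$ satisfies
$\Lambda\ge L+\epsilon/2$, and that $0<T<T_{\max}(\gamma,\Lambda)$. Then there
is $\alpha\in\mathcal K$ such that every solution of \eqref{eq_flow} satisfies
\begin{equation*}
V(x_p(t))\le\ee^{-\epsilon t}V(x_p(0))+\alpha(|e(0)|)
\end{equation*}
at all $t\in[0,T]$ at which it is defined.
\end{prop}

This is a variant of \citet[Proposition~1]{ha2021b} and is not new. To keep the
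paper self-contained, we prove it in Appendix~\ref{app_flow} by the Riccati
argument of \citet{carnevale2007} and \citet{nesic2009}.

\subsection{Bound on the observer error}
The observer enters the analysis through the following condition only.

\begin{asum}
\label{as_obs}
There is $\beta_o\in\mathcal{KL}$ such that
$|e_o(t,j)|\le\beta_o(|e_o(0,0)|,t)$ on the domain of every solution of
\eqref{eq_sys}, \eqref{eq_init}.
\end{asum}

\section{Dynamic output feedback STC}
\label{sec_main}
We first recall the mechanism and then state the one-step inequality and the
stability theorem.

\subsection{Recap: The observer-based mechanism}
\label{sec_recap}
Suppose that Assumption~\ref{as_lyap} holds for parameter sets
$(\epsilon_i,\gamma_i,L_i)$, $i=1,\dots,n_p$, with a common $V$. The functions
$W$ and $H$ may depend on $i$. Let $\epsilon_1\ge\eref>0$, $\delta\in(0,1)$ and
$V_{\max}>0$, and put
\begin{equation*}
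\Lambda_1:=L_1+\tfrac{\epsilon_1}{2},\qquad
\Lambda_i:=\max\{L_i+\tfrac{\epsilon_i}{2},1-\delta\}\quad(i\ge2),\qquad
T_i:=\delta T_{\max}(\gamma_i,\Lambda_i).
\end{equation*}
The mechanism compares $V(x_o)$ with the average
\begin{equation*}
C=C(x_o,\eta):=\frac1m\Bigl(V(x_o)+\sum_{k=1}^{m-1}\eta_k\Bigr).
\end{equation*}
Each parameter set proposes an interval length $h_i$. The fallback is
$h_1:=T_1$. For $i\ge2$, we have $h_i:=0$ unless $V(x_o)\le C\le V_{\max}$, in
which case\footnote{If $V(x_o)=0$, we read the quotient as $+\infty$. Any other
choice of $h_i\in[0,T_i]$ would do, because \eqref{eq_trigger} is then
trivial.}
\begin{equation*}
h_i:=
\begin{cases}
\min\Bigl\{T_i,\dfrac{\log C-\log V(x_o)}{\eref-\epsilon_i}\Bigr\},
&\epsilon_i<\eref,\\[2mm]
T_i,&\epsilon_i\ge\eref.
\end{cases}
\end{equation*}
Algorithm~1 and the memory update of \citet{ha2023} then read
\begin{equation}
\label{eq_mech}
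\begin{split}
\Gamma(x_o,\eta)&:=\max_{1\le i\le n_p}h_i,\\
S(\eta,x_o)&:=\ee^{-\eref\Gamma(x_o,\eta)}
\bigl(\eta_2,\dots,\eta_{m-1},\min\{V(x_o),V_{\max}\}\bigr).
\end{split}
\end{equation}
For $m=1$, the vectors $\eta$ and $S$ are empty. By construction, $h_i\le T_i$,
the map $\Gamma$ takes values between $t_{\min}:=T_1>0$ and
$t_{\max}:=\max_iT_i$, and
\begin{equation}
\label{eq_trigger}
i\ge2,\ h_i>0\quad\Longrightarrow\quad
V(x_o)\le V_{\max}\ \text{ and }\
\ee^{-\epsilon_ih_i}V(x_o)\le\ee^{-\eref h_i}C.
\end{equation}

\subsection{One-step inequality and stability result}
Let $\alpha\in\mathcal K$ be the maximum of the $n_p$ functions that
Proposition~\ref{prop_flow} provides for $(\Lambda,T)=(\Lambda_i,T_i)$, and let
$K:=\max_i\ee^{|\epsilon_i|T_i}$. The effect of evaluating $V$ at the estimate
is measured by
\begin{equation*}
\omega(s):=\max\{|V(z+sv)-V(z)|:V(z)\le V_{\max},\ |v|\le1\},\qquad s\ge0.
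\end{equation*}
This function is nondecreasing and vanishes at zero. It is continuous because
$(z,v)$ ranges over a fixed compact set. Hence $\sigma:=\alpha+(K+1)\omega$
belongs to $\mathcal K$. By the definition of $\omega$,
\begin{equation}
\label{eq_omega}
|V(x_o)-V(x_p)|\le\omega(|x_o-x_p|)
\qquad\text{if }V(x_p)\le V_{\max}\text{ or }V(x_o)\le V_{\max}.
\end{equation}

\begin{prop}
\label{prop_step}
Under the hypotheses of Section~\ref{sec_recap}, take any $x_p$, $x_o$, $\eta$
and any $d\ge|x_o-x_p|$, and put $h:=\Gamma(x_o,\eta)$. If
$(x(\cdot),e(\cdot))$ solves \eqref{eq_flow} on $[0,h]$ with $x(0)=x_p$ and
$|e(0)|\le d$, then the function $M$ in \eqref{eq_M} satisfies
\begin{equation}
\label{eq_step}
M\bigl(x(h),S(\eta,x_o)\bigr)\le\ee^{-\eref h}M(x_p,\eta)+\sigma(d).
\end{equation}
\end{prop}

Iterating this inequality gives the stability result.

\begin{theo}[{\citealp[Theorem~1]{ha2023}}]
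\label{thm}
Suppose that Assumption~\ref{as_lyap} holds with a common $V$ for
$(\epsilon_i,\gamma_i,L_i)$, $i=1,\dots,n_p$, and that $\epsilon_1\ge\eref>0$.
Define $\Gamma$ and $S$ by \eqref{eq_mech} with $\delta\in(0,1)$ and
$V_{\max}>0$, and suppose that Assumption~\ref{as_obs} holds. Then $\mathcal A$
is UGAS for \eqref{eq_sys}, \eqref{eq_init}, and every maximal solution
satisfies
\begin{equation*}
t_{j+1}-t_j\ge t_{\min}
=\delta T_{\max}\bigl(\gamma_1,L_1+\tfrac{\epsilon_1}{2}\bigr)
\qquad\text{for all }j\ge0.
\end{equation*}
\end{theo}

Proposition~\ref{prop_step} and Theorem~\ref{thm} are proved in
Appendices~\ref{app_step} and~\ref{app_thm}.

\begin{rema}
From the original proof we keep the distinction between the fallback and the
other parameter sets, and the comparison of $V(x_p)$ with $V(x_o)$ near
$\{V\le V_{\max}\}$. A maximum of $V(x_p)$ and $|\eta|$ also occurs there,
evaluated at the initial time as the constant of the induction. Evaluating the
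maximum at every transmission, with the maximum norm of $\eta$, is what removes
the sums over the past.
\end{rema}

\begin{rema}
Proposition~\ref{prop_step} does not use Assumption~\ref{as_obs}. If one only
knows that $|e_o|\le\bar d$ along a solution, then \eqref{eq_rec} below holds
with $d_j=\bar d$ and $q=\ee^{-\eref t_{\min}}$. The value $M_j$ of $M$ just
before the $j$th jump and the initial value $M_0$ thus satisfy
$M_j\le q^{j-1}M_0+\sigma(\bar d)/(1-q)$ for $j\ge1$. Neither $q$ nor $\sigma$
depends on the window length $m$.
\end{rema}

\section{Example}
\label{sec_ex}
A scalar example shows that $M$ cannot be replaced by $V$ in \eqref{eq_step}.
Take $\dot x_p=\hat u$, $y=x_p$, $g_c(x_o)=-x_o$ and $\dot x_o=\hat u+y-x_o$.
Then $f(x_p,e)=-x_p-e$ and $\dot e_o=-e_o$. Assumption~\ref{as_lyap} holds with
$V=x_p^2$, $W=|e|$, $H=|x_p|$, $L=1$ and $\epsilon=1-\gamma^{-2}$, since
\eqref{eq_V} reduces to $(x_p/\gamma+\gamma e)^2\ge0$. Choose
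\begin{equation*}
(\epsilon_1,\gamma_1)=(\tfrac34,2),\quad(\epsilon_2,\gamma_2)=(-3,\tfrac12),
\quad\eref=\tfrac34,\quad\delta=0.9,\quad V_{\max}=1,\quad m=3.
\end{equation*}
This gives $T_1\approx0.50$ and $T_2\approx2.52$.

At $x_p=x_o=10^{-3}$ and $\eta=(1,1)$, the quotient in the definition of $h_2$
is about $3.58$, so $h=T_2$. The plant moves to $(1-h)x_p$, and $V$ grows by
the factor $(h-1)^2\approx2.3$ although the observer is exact. Over the same
step, $M$ falls from $1$ to $\ee^{-\eref h}\approx0.15$, so \eqref{eq_step}
holds with equality for $d=0$.

\section{Conclusion}
\label{sec_conc}
We have reproved the stability theorem of \citet{ha2023} with the same
mechanism, assumptions and minimum transmission interval. The proof consists of
a Riccati estimate between transmissions, a one-step inequality for
$\max\{V(x_p),|\eta|_\infty\}$, and a comparison with a scalar recursion.

\appendix
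\section{Proofs}
\label{app}

\subsection{Proof of Proposition~\ref{prop_flow}}
\label{app_flow}
Let $p(s):=\gamma s^2+2\Lambda s+\gamma$. The substitution
$u=\Lambda/(\gamma s+\Lambda)$ gives
\begin{equation*}
\int_0^\infty\frac{ds}{p(s)}
=\frac1\Lambda\int_0^1\frac{du}{1+(\gamma^2/\Lambda^2-1)u^2}
=T_{\max}(\gamma,\Lambda)>T.
\end{equation*}
Hence $\int_0^{\phi(t)}ds/p(s)=T-t$ defines a $C^1$ function
$\phi:[0,T]\to\R_{\ge0}$ with $\dot\phi=-p(\phi)$ and $\phi(0)>0$.

Along a solution, $V$ and $W$ are locally Lipschitz in $t$, and their time
derivatives are bounded almost everywhere by the right-hand sides of
\eqref{eq_V} and \eqref{eq_W}.\footnote{This is standard
\citep[cf.][]{teel2000}; here is the argument. Fix $t$, put $v=\dot x_p(t)$,
freeze $e=e(t)$, and let $c$ exceed the right-hand side of \eqref{eq_V} at time
$t$. Since $f$ and that right-hand side are continuous and $\nabla V$ is
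locally bounded, $\langle\nabla V(z),v\rangle\le c$ for almost all $z$ near
$x_p(t)$. By Fubini's theorem, $V(z+sv)-V(z)\le cs$ for small $s>0$ and almost
all $z$ near $x_p(t)$, hence for all such $z$ by continuity. As
$x_p(t+s)=x_p(t)+sv+o(s)$ and $V$ is locally Lipschitz, the time derivative of
$V$ at $t$ is at most $c$ if it exists. For $W$, freeze $x_p$ instead.}
So $U:=V(x_p)+\gamma\phi W^2(e)$ satisfies, almost everywhere,
\begin{align*}
\dot U&\le-\epsilon V-H^2+\gamma^2W^2+2\gamma\phi W(LW+H)-\gamma p(\phi)W^2\\
&=-\epsilon V-2(\Lambda-L)\gamma\phi W^2-(H-\gamma\phi W)^2\le-\epsilon U.
\end{align*}
Thus $V(x_p(t))\le U(t)\le\ee^{-\epsilon t}U(0)$, and we can take
$\alpha:=\ee^{|\epsilon|T}\gamma\phi(0)\,\overline\alpha_W^{\,2}$. \qed

\subsection{Proof of Proposition~\ref{prop_step}}
\label{app_step}
Write $M=M(x_p,\eta)$, $\omega=\omega(d)$ and $\rho=\ee^{-\eref h}<1$. We have
$\min\{V(x_o),V_{\max}\}\le V(x_p)+\omega$. This is trivial if
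$V(x_p)>V_{\max}$, and it follows from \eqref{eq_omega} otherwise. Hence the
$m$ numbers
\begin{equation}
\label{eq_list}
\eta_1,\ \dots,\ \eta_{m-1},\ \min\{V(x_o),V_{\max}\}
\end{equation}
have modulus at most $M+\omega$. In particular,
$|S(\eta,x_o)|_\infty\le\rho(M+\omega)\le\rho M+\sigma(d)$.

Now choose $i$ with $h=h_i$. If $i=1$, then
$\ee^{-\epsilon_ih}V(x_p)\le\rho M$ because $\epsilon_1\ge\eref$. If $i\ge2$,
then $V(x_o)\le V_{\max}$ by \eqref{eq_trigger}, so $C$ is the mean of the
numbers \eqref{eq_list}. By \eqref{eq_omega} and \eqref{eq_trigger},
\begin{equation*}
\ee^{-\epsilon_ih}V(x_p)\le\ee^{-\epsilon_ih}V(x_o)+K\omega
\le\rho C+K\omega\le\rho M+(K+1)\omega.
\end{equation*}
In both cases $h\le T_i$, and Proposition~\ref{prop_flow} gives
$V(x(h))\le\ee^{-\epsilon_ih}V(x_p)+\alpha(d)\le\rho M+\sigma(d)$. \qed

\subsection{Proof of Theorem~\ref{thm}}
\label{app_thm}
Fix a maximal solution and put
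\begin{equation*}
R:=|(x_p,e,\eta)(0,0)|,\qquad q:=\ee^{-\eref t_{\min}}<1,\qquad
d_j:=\beta_o(R,jt_{\min}).
\end{equation*}

\emph{Completeness.} Each difference $t_{j+1}-t_j$ is a value of $\Gamma$ and
so lies in $[t_{\min},t_{\max}]$. Assumption~\ref{as_obs} thus gives
$|e(t_j,j)|\le|e_o(t_j,j)|\le d_j$. Apply Proposition~\ref{prop_flow} with a
parameter set that attains $\Gamma$ at $t_j$, and use that $x_p+e$ is constant
along flows. For all $(t,j)\in\dom\xi$, this yields
\begin{equation}
\label{eq_between}
V(x_p(t,j))\le KV(x_p(t_j,j))+\sigma(d_j),\qquad
|e(t,j)|\le d_j+|x_p(t_j,j)|+|x_p(t,j)|.
\end{equation}
Since $x_o=x_p+e_o$, the whole state is bounded on each flow interval. The flow
map is continuous, so by Peano's theorem and maximality the solution flows
until $\tau=\tau_{\max}$, where it jumps. It therefore has infinitely many
jumps, at least $t_{\min}$ apart, and is $t$-complete.

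\emph{Decay at transmissions.} Let $M_0$ be the value of $M$ at $(0,0)$ and,
for $j\ge1$, let $M_j$ be its value at $(t_j,j-1)$.
Proposition~\ref{prop_step} gives
\begin{equation}
\label{eq_rec}
M_1\le M_0+\sigma(d_0),\qquad M_{j+1}\le qM_j+\sigma(d_j)\quad(j\ge1).
\end{equation}
The first inequality lacks the factor $q$ because $\eta$ is not updated at
$t_0$; there we use \eqref{eq_step} only to bound $V(x_p(t_1,0))$. Define
\begin{equation*}
b_0:=\frac{\overline\alpha_V(R)+R}{q}+\frac{\sigma(d_0)}{1-q},\qquad
b_{j+1}:=qb_j+\sigma(d_j)\quad(j\ge0).
\end{equation*}
Each $b_j$ is a class $\mathcal K$ function of $R$ that does not otherwise
depend on the solution. From $M_0\le qb_0$ and \eqref{eq_rec} we get
$M_j\le b_j$ for all $j$. Since $b_1\le b_0$ and $(d_j)$ is nonincreasing,
$(b_j)$ is nonincreasing. Since $d_j\to0$, its limit $b$ satisfies $b=qb$, so
$b_j\to0$.

\emph{The $\mathcal{KLL}$ bound.} Let $(t,j)\in\dom\xi$. Then
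$|\eta(t,j)|_\infty\le M_{j+1}\le b_j$ and $\sigma(d_j)\le b_{j+1}\le b_j$.
Together with \eqref{eq_between} and \eqref{eq_sandwich}, this gives
\begin{equation*}
|(x_p,e,\eta)(t,j)|\le
3\,\underline\alpha_V^{-1}\bigl((K+1)b_j\bigr)+d_j+\sqrt m\,b_j=:B(R,j).
\end{equation*}
The function $B$ is of class $\mathcal K$ in $R$, and it is nonincreasing in
$j$ with limit zero. Extend it to real second arguments by linear
interpolation, with $B(R,s):=B(R,0)$ for $s<0$. On $\dom\xi$ we have
$t\le(j+1)t_{\max}$, and hence
\begin{equation*}
B(R,j)\le\beta(R,t,j):=B\Bigl(R,\frac{j+t/t_{\max}-1}{2}\Bigr).
\end{equation*}
This $\beta$ belongs to $\mathcal{KLL}$, so $\mathcal A$ is UGAS. \qed

\end{document}
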